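# Exact Benchmarking of Small Area Estimates to Many Nonlinear Constraints and Its Cost in Mean Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained Bayes estimators reproduce an aggregate mean and variance. We ask whether one set of small area estimates can exactly reproduce many nonlinear summaries over many overlapping regions, and what this costs in mean squared error (MSE). We treat weighted sums of continuous functions of the area parameters, with targets that lie inside the convex hull of the attainable values by a fixed margin.

Our main tool is an exact solvability theorem for sums of path-connected sets. Its constant depends neither on the number of summands nor on the number of equations, and its margin is of optimal order. For a fixed number of functions and $N$ areas, it shows that all benchmarks can be met if the maximal leverage $\eta$ of the weights is below a constant over $\log N$. For totally unimodular weights, including all two-way classifications, a constant bound suffices, so the number of constraints may be proportional to $N$.

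For independent areas with a known model, estimates restricted to a compact interval and $\eta\log N\to0$, we determine the first-order MSE under moment conditions. For identically distributed areas, regional benchmarks then cost nothing at first order beyond the national ones. The existence proof is topological and gives no efficient algorithm.

*Key words and phrases:* Benchmarking, constrained Bayes, continuous selection, Fay–Herriot model, leverage, mean squared error, Minkowski sum, small area estimation.

## 1 Introduction

Model-based small area estimates gain precision by shrinkage, and are therefore less dispersed than the quantities they estimate. Louis (1984) and Ghosh (1992) corrected this by constraining their mean and variance. Multiple linear constraints and nested designs were treated by Datta, Ghosh, Steorts and Maples (2011), Bell, Datta and Ghosh (2013) and Ghosh and Steorts (2013). Kubokawa (2012) asked what benchmarking costs. He showed that a single full variance constraint already raises the MSE at first order.

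Published estimates are used for more than one mean and one variance. Users compute poverty gaps, totals on another scale and histograms, over regions that cut across each other. Benchmarking all of these gives a large nonconvex system of equations. Its cost is unclear, and so is the existence of a solution.

Shen and Louis (1998) and García Trillos and Sen (2023) match the overall distribution of the parameters. The closest statistical work is Jaffe, Ignatiadis and Sen (2025), who constrain a fixed collection of general functionals of that distribution and obtain empirical Bayes rates. Here the constraints must hold exactly for the reported numbers, and their number grows with $N$.

Related mathematical results are of two kinds. The Shapley–Folkman lemma (see Aubin and Ekeland, 1976) and the theorem of Beck and Fiala (1981) turn a solution of a convex relaxation into an approximate solution. Exact solutions are given by the theory of designs, in which all summands have the same range; see Bondarenko, Radchenko and Viazovska (2013) and Kane (2015). Barvinok and Rudelson (2021) also obtain exact solutions, for quadratic equations that need not be additive. Their condition allows order $\sqrt N$ equations in $N$ unknowns. We treat additive equations with arbitrary continuous terms, which may differ between areas.

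In Section 2, we prove the general solvability theorem, show that its margin is of optimal order, and deduce the existence of benchmarked estimators. In Section 3, we show that under small leverage and an interior condition, exact benchmarking costs almost the same as benchmarking on average. Section 4 treats the beta-binomial and Fay–Herriot models, and Section 5 gives concluding remarks. The longer proofs are in the appendix.

## 2 Benchmarking with Nonlinear Constraints

We write $\|\cdot\|_p$ for the $\ell_p$ norm, $|\cdot|$ for the Euclidean norm, and $\mathbb B(m,s)$ for the closed ball with centre $m$ and radius $s$.

### 2.1 Model and constraints

Let $\theta_1,\dots,\theta_N$ be the area parameters and $y$ the data. The estimate $\hat\theta_i$ must lie in a compact path-connected set $I_i$, usually an interval. Let $g_i:I_i\to\mathbb R^r$ be continuous, and let $W=(w_{il})$ be a nonzero $N\times L$ matrix. For targets $t_l(y)\in\mathbb R^r$, the constraints are

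$$
\textbf{(C)}\qquad \sum_{i=1}^N w_{il}\,g_i(\hat\theta_i)=t_l(y),\qquad l=1,\dots,L.
$$

**Example 2.1** For $L=1$ and $g_i(t)=(t,t^2)'$, (C) fixes the mean and variance of the estimates. Further components of $g_i$ may be higher powers, $e^t$, a poverty gap $(z-t)_+$, or the triangular bin functions of a smoothed histogram. The columns of $W$ may indicate overlapping regions or contain covariates. If $\theta_i$ is a vector, products of its components give covariances between outcomes or periods. ■

Targets close to the boundary of the convex hull can be unattainable, as Proposition 2.1 will show. We use the following interior condition, with $0<\rho\le1$.

**(A)** There are $m_1,\dots,m_N\in\mathbb R^r$ and $s>0$ such that $\sum_iw_{il}m_i=t_l(y)$ for all $l$, and

$$
\mathbb B(m_i,\rho s)\subset \operatorname{conv}g_i(I_i)\subset\mathbb B(m_i,s)\quad\text{for all } i.
$$

### 2.2 A general solvability theorem

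Let $X_1,\dots,X_N$ be path-connected spaces, and let $f_i:X_i\to\mathbb R^K$ be bounded and continuous. We want to solve $\sum_if_i(x_i)=b$. For $c\in\mathbb R^K$, define

$$
o_i(c)=\sup_{X_i}c'f_i-\inf_{X_i}c'f_i,\qquad M(c)=c'b-\sum_i\inf_{X_i}c'f_i .
$$

Each $o_i$ is a seminorm. The point $b$ is in the closed convex hull of the attainable sums if and only if $M(c)\ge0$ for all $c$. Fix $p\in[2,\infty]$ and $\Lambda>0$ such that

$$
\|(o_1(c),\dots,o_N(c))\|_p\le\Lambda\|c\|_p\quad\text{for all }c\in\mathbb R^K. \tag{2.1}
$$

**Theorem 2.1** *Assume (2.1). Suppose that, for some $\varepsilon\in(0,1/2]$,*

$$
M(c)>\varepsilon\sum_io_i(c)+12\Lambda\varepsilon^{1/p-1}\|c\|_1\quad\text{for all }c\ne0. \tag{2.2}
$$

*Then there are $x_i\in X_i$ with $\sum_if_i(x_i)=b$.*

The case $p=\infty$ has a geometric form. Let $S$ be a finite Minkowski sum of compact path-connected subsets of $\mathbb R^K$, each of $\ell_1$ diameter at most one, and let $Z=\operatorname{conv}S$. Then

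$$
b+\varepsilon(Z-Z)+\frac{13}{\varepsilon}[-1,1]^K\subset Z\quad\Longrightarrow\quad b\in S.
$$

This is an exact counterpart of the Beck–Fiala theorem, valid in every dimension.

A minimizer of $c'f_i$ usually cannot be chosen continuously in $c$. The key step is that the total price of continuity is small. Define the regret

$$
R_i(x,c)=c'f_i(x)-\inf_{X_i}c'f_i.
$$

**Lemma 2.1** *Assume (2.1), and let $\varepsilon\in(0,1/2]$ and $\tau_0,\zeta>0$. There are continuous maps $x_i:[-\tau_0,\tau_0]^K\to X_i$ such that, on this cube,*

$$
\sum_iR_i(x_i(c),c)\le\varepsilon\sum_io_i(c)+12\Lambda\varepsilon^{1/p-1}\|c\|_1+\zeta .
$$

We combine this with a standard form of Brouwer's theorem: a continuous vector field $v$ on a ball about the origin has a zero if $c'v(c)<0$ on the boundary. Passing from multipliers to configurations in this way follows Bondarenko *et al.* (2013) and Kane (2015).

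**Proof of Theorem 2.1.** By compactness, the two sides of (2.2) differ by more than some $\zeta>0$ on the unit sphere. Apply Lemma 2.1 with $\tau_0=1$, and put $v(c)=\sum_if_i(x_i(c))-b$. On the unit sphere,

$$
c'v(c)=\sum_iR_i(x_i(c),c)-M(c)<0.
$$

Hence $v$ has a zero. ■

**Proposition 2.1** *Let $p\in[2,\infty]$, let $q\ge3$ be odd, and put $\varepsilon=1/(8q)$. There is a system with $X_i=[0,1]$ that has no solution, yet satisfies (2.1) and (2.2) with $12$ replaced by $1/129$.*

**Proof.** Take $J=q^2$ groups of $q$ indices, and put $w=J^{-1/p}$. Let $e_0,\dots,e_J$ be the coordinate vectors. For $i$ in group $k$, set

$$
f_i(x)=xe_k+w\min(x,1-x)e_0 .
$$

Let $b_k=q/2$ for $k\ge1$ and $b_0=wJ/4$. A group whose sum is the half-integer $q/2$ has $\sum\min(x_i,1-x_i)\ge1/2$. So there is no solution.

Put $G=q\sum_{k\ge1}|c_k|+Jw|c_0|$, which is at least $q\|c\|_1$. Then

$$
M(c)=\sum_{k\ge1}\Big\{\frac{wc_0}4+\frac q2\max(|c_k|,-wc_0)\Big\}\ge \frac G4 .
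$$

Since $o_i(c)\le|c_k|+w|c_0|$, we have $\varepsilon\sum_io_i(c)\le G/8$, and (2.1) holds with $\Lambda=2q^{1/p}$. Finally, $\Lambda\varepsilon^{1/p-1}\|c\|_1\le16q\|c\|_1\le16G$. ■

Thus the power of $\varepsilon$ in (2.2) is optimal for every $p\in[2,\infty]$. Letting $q\to\infty$ also shows that no constant multiple of $\Lambda\|c\|_1$ is by itself a sufficient margin.

### 2.3 Existence of benchmarked estimators

Let $\mathcal L$ be the column space of $W$, and $H=(h_{ij})$ the orthogonal projection onto it. The maximal leverage is $\eta=\max_ih_{ii}$.

We say that $W$ *has index* $\delta$ if there is a linear map $\Phi$ from $\mathcal L$ into some $\mathbb R^n$ such that

$$
\|\Phi a\|_2\ge\|a\|_2,\qquad\|\Phi a\|_1\le\sqrt\delta\,\|a\|_1\qquad(a\in\mathcal L). \tag{2.3}
$$

Every $W$ has index $1$, and (2.3) forces $\delta\ge1/N$.

**Theorem 2.2** *Assume (A), and let $W$ have index $\delta$. If*

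$$
\lambda:=22\,(r\delta)^{1/3}/\rho<1, \tag{2.4}
$$

*then (C) has a solution with $\hat\theta_i\in I_i$ for all $i$.*

**Proposition 2.2** *The matrix $W$ has the following indices.*

1. *Every $W$ has index $512\,\eta\log(2N)$.*
2. *A totally unimodular $W$ has index $C\eta$, where $C$ is an absolute constant.*
3. *Suppose that the columns of $W$ indicate regions of at least $q$ areas, and each area lies in at most $D$ regions. If at least a fraction $\alpha$ of each region lies in no other region, then $W$ has index $D/(\alpha^2q)$.*
4. *Suppose that the areas are the cells of a complete $D$-way table. If the columns of $W$ indicate marginal cells of at least $q$ areas, then $W$ has index $9^D/q$.*

Part 2 includes the indicators of any two partitions, however they intersect. The bounds in parts 2–4 involve neither $N$ nor $L$. For fixed $r$ and $\rho$, they allow regions of bounded size, and hence a number of independent constraints proportional to $N$.

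This order cannot be exceeded in general. For Lipschitz $g_i$ on intervals, the attainable targets have measure zero in their linear space once $r\operatorname{rank}W>N$.

## 3 Approximation of MSE

### 3.1 Posterior risk in finite samples

Let $\ell_i(t)=E[(t-\theta_i)^2\mid y]$. The *constrained Bayes estimator* $\hat\theta^{CB}$ is a measurable minimizer of $\sum_i\ell_i(\hat\theta_i)$ over the solutions of (C). If there is no solution, it is a fixed point of $\prod_iI_i$.

We compare it with the linear program

$$
\Delta(y)=\inf\Big\{\sum_i\int\ell_i\,d\nu_i\ :\ \sum_iw_{il}\int g_i\,d\nu_i=t_l(y)\text{ for all }l\Big\},
$$

where each $\nu_i$ is a probability measure on $I_i$. Put $B_i=\max_{I_i}\ell_i-\min_{I_i}\ell_i$, and let $B>0$ satisfy $\sum_iB_i^2\le NB^2$.

**Theorem 3.1** *Under the conditions of Theorem 2.2,*

$$
\Delta(y)\le\sum_i\ell_i(\hat\theta_i^{CB})\le\Delta(y)+2\lambda BN .
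$$

*The same holds for arbitrary continuous functions $\ell_i$.*

No normality or independence is assumed. Suppose in particular that $\theta_i\in I_i$ and that the targets are the posterior expectations of the benchmarked sums. The posterior marginals are then feasible, so

$$
\Delta(y)\le2\sum_i\operatorname{Var}(\theta_i\mid y). \tag{3.1}
$$

The factor two for a posterior draw is well known (Blau and Michaeli, 2018). A draw meets the benchmarks only in expectation, whereas $\hat\theta^{CB}$ meets them exactly.

### 3.2 First-order approximation of MSE

Now let $I_i=I$ be a fixed compact interval, and $g_i=g$ a fixed continuous function on $\mathbb R$. Write

$$
m_i^0=E[g(\theta_i)],\qquad MSE(\hat\theta)=\sum_iE(\hat\theta_i-\theta_i)^2.
$$

We assume the following, with $C_0,\rho_0>0$ independent of $N$.

**(B1)** The pairs $(\theta_i,y_i)$ are independent with known distributions, and $E\theta_i^2\le C_0$.

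**(B2)** The targets are $t_l(y)=\sum_iw_{il}s_i(y_i)$, where $Es_i=m_i^0$ and $E\exp(|s_i|/C_0)\le2$.

**(B3)** $\mathbb B(m_i^0,\rho_0)\subset\operatorname{conv}g(I)$ for all $i$.

In (B2), $s_i$ may be the posterior expectation of $g(\theta_i)$ or an unbiased direct estimate of it.

Let $\Delta_N$ be the infimum of the MSE over randomized $I^N$-valued estimators $\tilde\theta$ that are *benchmarked on average*, meaning that

$$
\sum_iw_{il}E[g(\tilde\theta_i)]=\sum_iw_{il}m_i^0\quad\text{for all }l. \tag{3.2}
$$

**Theorem 3.2** *Assume (B1)–(B3) and $\eta\log N\to0$. Then $\hat\theta^{CB}$ satisfies (C) with probability $1-O(N^{-2})$, and*

$$
\frac1NMSE(\hat\theta^{CB})=\frac{\Delta_N}N+O\big((\eta\log N)^{1/3}\big).
$$

*Every $I^N$-valued estimator that satisfies (C) with probability tending to one has MSE at least $\Delta_N-o(N)$.*

**Corollary 3.1** *Suppose in addition that the pairs $(\theta_i,y_i)$ have a common fixed distribution and that $(1,\dots,1)'\in\mathcal L$. Then*

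$$
\frac1NMSE(\hat\theta^{CB})\to\Delta_*:=\inf\big\{E(\tilde\theta_1-\theta_1)^2:\ Eg(\tilde\theta_1)=Eg(\theta_1)\big\},
$$

*where the infimum is over randomized $I$-valued rules based on $y_1$.*

**Proof.** Applying one feasible rule in every area satisfies (3.2), so $\Delta_N\le N\Delta_*$. Conversely, let $\tilde\theta$ satisfy (3.2), and average over $i$ the conditional laws of $\tilde\theta_i$ given $y_i$. Since $(1,\dots,1)'\in\mathcal L$, this gives a feasible one-area rule. By (B1), its risk is $MSE(\tilde\theta)/N$. ■

The limit is the general-constrained Bayes risk of Jaffe *et al.* (2025), taken over randomized $I$-valued rules. It does not depend on $W$. When $\eta$ is of order $L/N$, one can therefore add $o(N/\log N)$ regions to the national benchmark at no first-order cost.

## 4 Examples

### 4.1 The beta-binomial model

Let the $\theta_i$ be independent with a fixed beta prior, and let $y_i\mid\theta_i\sim Bin(n_i,\theta_i)$ independently, with bounded $n_i$. Take $I=[0,1]$. Let $g$ be continuous, with $1$ and the components of $g$ linearly independent. Use posterior expectations as targets.

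Only finitely many marginal posteriors occur, and each has full support. Hence (A) holds with $m_i=E[g(\theta_i)\mid y]$ and a fixed $\rho>0$.

There is thus an $\eta_0>0$, independent of $N$, with the following property. For every two-way classification with $\eta\le\eta_0$ and for *every* sample, all benchmarks can be met in all rows and columns. By Theorem 3.1 and (3.1), the posterior risk per area is at most twice the Bayes value plus $O(\eta^{1/3})$.

### 4.2 The Fay–Herriot model

Let $\theta_i\sim\mathcal N(x_i'\beta,\psi)$ and $y_i\mid\theta_i\sim\mathcal N(\theta_i,d_i)$, independently over $i$, with known parameters and bounded $x_i'\beta$. Let $g$ be continuous with at most quadratic growth, and let $1$ and its components be linearly independent. Take $s_i=E[g(\theta_i)\mid y_i]$.

Conditions (B1) and (B2) hold. By full support and compactness, (B3) holds for some interval $I_0$.

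Put $\gamma_i=d_i/(\psi+d_i)$. The square-root shrinkage rule (cf. Louis, 1984),

$$
\tilde\theta_i=x_i'\beta+\sqrt{1-\gamma_i}\,(y_i-x_i'\beta),
$$

has the same distribution as $\theta_i$, and its risk is $2\psi(1-\sqrt{1-\gamma_i})<d_i$. Clipping it to a large interval $I\supset I_0$ changes its risk and $Eg(\tilde\theta_i)$ by uniformly small amounts.

Lemma A.1 and Theorem 3.2 now show that, for every $\epsilon>0$, all sufficiently large $I$ and $\eta\log N\to0$,

$$
MSE(\hat\theta^{CB})\le\sum_i2\psi\big(1-\sqrt{1-\gamma_i}\big)+\epsilon N+o(N). \tag{4.1}
$$

The leading term depends on neither $g$ nor $W$, and it is smaller than the MSE $\sum_id_i$ of the direct estimator.

Suppose that the $d_i$ are equal and the prior means are equal. By the Cauchy–Schwarz inequality, the national mean and variance constraints alone force the leading term of (4.1). In this case, the first-order cost that Kubokawa (2012) found for one variance constraint pays for all the further benchmarks, up to the arbitrarily small $\epsilon$.

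## 5 Concluding Remarks

We have shown that many additive continuous benchmarks can be met exactly when the targets are interior and the leverage is small. Under the conditions of Section 3, their first-order cost is that of a convex relaxation.

The results have several limits. The proof supplies no efficient algorithm, and its constants are too conservative for direct numerical use. Interactions between different areas are not covered. We do not know whether the logarithm is needed for general $W$. Theorem 3.2 assumes known model parameters, although Theorems 2.2 and 3.1 are deterministic and apply equally to plug-in posteriors.

## A Appendix

### A.1 Proof of Lemma 2.1

The construction combines soft thresholding with the shifted grids used for Kolmogorov's superposition theorem (see Ostrand, 1965). Each index decides at the coarsest threshold level that is informative for it. At coarse levels few coordinates of $c$ survive, so few indices can be in transit between two decisions.

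We use the elementary bounds

$$
0\le R_i(x,c)\le o_i(c),\qquad R_i(x,c)\le R_i(x,z)+o_i(c-z).
$$

**Shifted grids.** Fix $\sigma>0$ and put $\sigma'=\Lambda K\sigma$. Let $E_i$ be the set of real numbers at distance less than $\sigma/(2N+2)$ from $\sigma\{\mathbb Z+i/(N+1)\}$. The open sets $E_1,\dots,E_N$ are disjoint, and none contains zero.

The points of $[-\tau_0,\tau_0]^K$ with no coordinate in $E_i$ form finitely many disjoint closed boxes, which we call $i$-cells. Let $\|z\|_0$ be the number of nonzero coordinates of $z$. Then

$$
\#\{i:\ z\text{ lies in no }i\text{-cell}\}\le\|z\|_0 . \tag{A.1}
$$

Any two points $z,\tilde z$ of one $i$-cell satisfy $o_i(z-\tilde z)\le\sigma'$.

For each $i$-cell $Q$, choose $z_Q\in Q$ and $x_Q\in X_i$ with $R_i(x_Q,z_Q)\le\sigma'$. Let $\phi_i:[0,1]\to X_i$ be a path through these finitely many points. By Tietze's theorem, there is a continuous function $v_i$ from the cube to $[0,1]$ with $\phi_i(v_i(z))=x_Q$ on each $Q$. Hence

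$$
R_i(\phi_i(v_i(z)),z)\le2\sigma'\quad\text{on every }i\text{-cell}. \tag{A.2}
$$

**Construction.** Put

$$
u=\Lambda\varepsilon^{1/p},\qquad U=u(1+1/\varepsilon),\qquad\tau_j=2^{-j}\tau_0\quad(0\le j\le J).
$$

Let $c^j$ have coordinates $\operatorname{sign}(c_k)(|c_k|-\tau_j)_+$, so that $c^0=0$. Again by Tietze's theorem, choose continuous functions $\alpha_{ij}$ from the cube to $[0,1]$ that equal $\mathbf 1\{o_i(z_Q)>U\tau_j\}$ on each $i$-cell $Q$. Define

$$
x_i(c)=\phi_i\Big(\sum_{j=1}^Jv_i(c^j)\,\alpha_{ij}(c^j)\prod_{1\le h<j}\{1-\alpha_{ih}(c^h)\}\Big).
$$

The argument of $\phi_i$ lies in $[0,1]$, and $x_i$ is continuous.

**Thresholding errors.** Fix $c$. Put $e_{ij}=o_i(c-c^j)$ and $\bar e_{ij}=e_{ij}\mathbf 1\{e_{ij}>u\tau_j\}$. For $p=\infty$, every $\bar e_{ij}$ vanishes. For finite $p\ge2$, (2.1) gives

$$
\sum_{i,j}\bar e_{ij}\le\Lambda^pu^{1-p}\sum_k\sum_j\tau_j\min(|c_k|/\tau_j,1)^p\le4\Lambda\varepsilon^{1/p-1}\|c\|_1. \tag{A.3}
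$$

Indeed, the levels with $\tau_j\le|c_k|$ contribute at most $2|c_k|$ to the inner sum, and so do the remaining levels.

**Regret.** Say that $i$ *stops* at the first $j\ge1$ for which either $c^j$ lies in no $i$-cell or $\alpha_{ij}(c^j)=1$. At every earlier level $h\ge1$, we have $\alpha_{ih}(c^h)=0$ and

$$
o_i(c^h)\le U\tau_h+\sigma'.
$$

This inequality also holds for $h=0$. There are three cases.

*Case 1: $i$ stops at $j$, and $c^j$ lies in an $i$-cell.* Then $x_i(c)=\phi_i(v_i(c^j))$, so (A.2) bounds the regret by $e_{ij}+2\sigma'$. Also $o_i(c^j)\ge U\tau_j-\sigma'$. If $e_{ij}\le u\tau_j$, this gives $o_i(c)\ge u\tau_j/\varepsilon-\sigma'$, and hence $e_{ij}\le\varepsilon o_i(c)+\sigma'$. Otherwise $e_{ij}=\bar e_{ij}$. In either event,

$$
R_i(x_i(c),c)\le\varepsilon o_i(c)+\bar e_{ij}+3\sigma'.
$$

*Case 2: $i$ stops at $j$, and $c^j$ lies in no $i$-cell.* Using level $j-1$,

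$$
R_i(x_i(c),c)\le o_i(c)\le2(U+u)\tau_j+\bar e_{i,j-1}+\sigma'.
$$

By (A.1), at most $\|c^j\|_0$ indices fall in this case at level $j$. Moreover, $\sum_j\tau_j\|c^j\|_0\le2\|c\|_1$.

*Case 3: $i$ never stops.* Then

$$
R_i(x_i(c),c)\le o_i(c)\le(U+u)\tau_J+\bar e_{iJ}+\sigma'.
$$

Now sum over $i$, using (A.3) and $U+u\le2\Lambda\varepsilon^{1/p-1}$. The total regret is at most

$$
\varepsilon\sum_io_i(c)+12\Lambda\varepsilon^{1/p-1}\|c\|_1+N\{3\sigma'+(U+u)\tau_J\}.
$$

For small $\sigma$ and large $J$, the last term is below $\zeta$, uniformly in $c$. ■

### A.2 Proof of Theorems 2.2 and 3.1

Rescale so that $s=1$ in (A). Take $\Phi$ as in (2.3). Let $T:\mathbb R^n\to\mathbb R^N$ equal $\Phi^{-1}$ on the range of $\Phi$ and zero on its orthogonal complement. Its operator norm is at most one.

Write $c=(c_0,Z)$ with $Z\in\mathbb R^{n\times r}$, and let $(TZ)_i$ be the $i$th row of $TZ$. Define $f_i$ on $I_i$ by

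$$
c'f_i(t)=\frac{c_0\,\ell_i(t)}{B\sqrt N}+(TZ)_i\{g_i(t)-m_i\}.
$$

Then $o_i(c)\le|c_0|B_i/(B\sqrt N)+2|(TZ)_i|$. So (2.1) holds with $p=2$ and $\Lambda=\sqrt5$.

Let $\mathcal A$ be the space of $N\times r$ matrices whose columns lie in $\mathcal L$. For $A\in\mathcal A$ with rows $a_i'$, put

$$
\|A\|_*=\sum_i|a_i|,\qquad c(A)=(B\sqrt N,\Phi A).
$$

We have $c(A)'f_i=\ell_i+a_i'(g_i-m_i)$. Since $\sum_iB_i\le BN$ and $\delta\ge1/N$,

$$
\sum_io_i(c(A))\le BN+2\|A\|_*,\qquad\|c(A)\|_1\le\sqrt{r\delta}\,(BN+\|A\|_*).
$$

Define

$$
\Gamma(A)=\sum_i\min_{I_i}\{\ell_i+a_i'(g_i-m_i)\}.
$$

Integration against feasible measures $\nu_i$ gives the first bound below, and the inner ball in (A) gives the second:

$$
\Gamma(A)\le\Delta(y),\qquad\Gamma(A)\le\sum_i\min_{I_i}\ell_i+BN-\rho\|A\|_*. \tag{A.4}
$$

Choose a Euclidean ball about zero in $\mathcal A$ on whose boundary $(1-\lambda)\rho\|A\|_*>2BN$. Apply Lemma 2.1 on a cube containing $c(A)$ for all $A$ in this ball, with

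$$
\varepsilon=4(r\delta)^{1/3}<1/2,\qquad\zeta=(r\delta)^{1/3}BN/2.
$$

Note that $2\varepsilon+12\sqrt{5r\delta/\varepsilon}\le21.5(r\delta)^{1/3}$. We obtain continuous maps $x_i(A)\in I_i$ with

$$
\sum_i\ell_i(x_i(A))+\langle A,G(A)\rangle\le\Gamma(A)+\lambda\rho(BN+\|A\|_*), \tag{A.5}
$$

where $G(A)$ has rows $\{g_i(x_i(A))-m_i\}'$.

By (A.5) and the second bound in (A.4),

$$
\langle A,HG(A)\rangle=\langle A,G(A)\rangle\le2BN-(1-\lambda)\rho\|A\|_*.
$$

This is negative on the boundary of the ball. Brouwer's theorem gives an $A$ with $HG(A)=0$. Then $W'G(A)=0$, so $x(A)$ solves (C). This proves Theorem 2.2.

At this point $\langle A,G(A)\rangle=0$. Combine the two bounds in (A.4) with weights $1-\lambda$ and $\lambda$, and use $\sum_i\min\ell_i\le\Delta(y)$. This gives

$$
\Gamma(A)\le\Delta(y)+\lambda(BN-\rho\|A\|_*).
$$

Substitution into (A.5) yields $\sum_i\ell_i(x_i(A))\le\Delta(y)+2\lambda BN$. The lower bound in Theorem 3.1 holds because the point masses at any solution of (C) are feasible for the linear program. ■

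### A.3 Proof of Proposition 2.2

Let $u_i'$ be the rows of a matrix whose columns form an orthonormal basis of $\mathcal L$. Then $\sum_iu_iu_i'=\mathrm{Id}$ and $|u_i|^2\le\eta$. Also $|h_{ij}|\le\eta$ and $\sum_jh_{ij}^2\le\eta$.

**Part 1.** We use the random selection method of Talagrand (1990). Put $\pi=16\eta\log(2N)$. We may assume $\pi<1$, since every $W$ has index $1$. Let $\xi_i$ be independent Bernoulli$(\pi)$ variables. The matrix Chernoff inequality (Tropp, 2012) gives

$$
P\Big\{\lambda_{\min}\Big(\sum_i\xi_iu_iu_i'\Big)\le\pi/2\Big\}\le Ne^{-\pi/(8\eta)}\le1/4 .
$$

Let $\sigma_i$ be independent random signs, and take suprema over $a\in\mathcal L$ with $\|a\|_1\le1$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991), together with $a=Ha$, give

$$
E\sup_a\sum_i\xi_i|a_i|\le\pi+2E\sup_a\sum_i\sigma_i\xi_ia_i\le\pi+2E\max_i\Big|\sum_jh_{ij}\sigma_j\xi_j\Big|.
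$$

By Bernstein's maximal inequality, the last expectation is at most

$$
\sqrt{2\pi\eta\log(2N)}+\eta\log(2N)/3\le\pi/2.
$$

So $\sup_a\sum_i\xi_i|a_i|\le4\pi$ with probability at least $1/2$. Choose a realization that satisfies this bound and has smallest eigenvalue above $\pi/2$. Then $\Phi a=\sqrt{2/\pi}\,(\xi_ia_i)_i$ satisfies (2.3) with $\delta=32\pi$.

**Part 2.** We may assume $\eta\le1/100$. Marcus, Spielman and Srivastava (2015, Corollary 1.5) proved the following. Vectors with $\sum v_iv_i'=\mathrm{Id}$ and $|v_i|^2\le\kappa$ can be split into two sets, on each of which $\|\sum v_iv_i'\|\le(2^{-1/2}+\sqrt\kappa)^2$. We iterate this as in Nitzan, Olevskii and Ulanovskii (2016).

Suppose that the eigenvalues of $V_S=\sum_{i\in S}u_iu_i'$ lie in $[\alpha,\beta]$, with $\alpha\ge100\eta$. Put $x=5\sqrt{\eta/\alpha}\le1/2$. Splitting the vectors $V_S^{-1/2}u_i$ gives a subset of $S$ with eigenvalue bounds

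$$
\alpha(1-x)/2\quad\text{and}\quad\beta(1+x)/2.
$$

Start from $\alpha=\beta=1$, and stop when $\alpha<100\eta$. Successive values of $x$ grow by a factor of at least $\sqrt2$ and never exceed $1/2$. Hence the final ratio $\beta/\alpha=\prod(1+x)/(1-x)$ is bounded by an absolute constant.

For the final set $S$, we have $\sum_{i\in S}|a_i|\le\beta\|a\|_1$ whenever $a\in\mathcal L$ has entries in $\{0,\pm1\}$, because then $|a_i|=a_i^2$. For totally unimodular $W$, every $a\in\mathcal L$ is a positive combination of such vectors whose nonzero entries agree in sign with those of $a$ (see Rockafellar, 1969). The inequality therefore holds on all of $\mathcal L$. So $\Phi a=\alpha^{-1/2}(a_i)_{i\in S}$ gives $\delta=\beta^2/\alpha\le C\eta$.

**Part 3.** Let region $l$ contain $q_l$ areas. Each $a\in\mathcal L$ equals $Wc$ for a unique $c$, and

$$
\|a\|_2^2\le D\sum_lq_lc_l^2,\qquad\|a\|_1\ge\alpha\sum_lq_l|c_l|.
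$$

Take $\Phi a=(\sqrt{Dq_l}\,c_l)_l$.

**Part 4.** Write $a=\sum_Fa_F$ for the orthogonal analysis of variance decomposition, where $F$ ranges over sets of factors. Each nonzero $a_F$ is constant on marginal cells of a common size $q_F\ge q$. It is a signed sum of $2^{|F|}$ marginal averages of $a$, so $\|a_F\|_1\le2^{|F|}\|a\|_1$.

Let $\Phi a$ list $\sqrt{q_F}$ times the value of $a_F$ on each marginal cell. Then $\|\Phi a\|_2=\|a\|_2$ and $\|\Phi a\|_1\le3^Dq^{-1/2}\|a\|_1$. ■

### A.4 Proof of Theorem 3.2

We stack the vectors $m_i^0$, $s_i$ and similar quantities as rows of $N\times r$ matrices $m^0$, $s$, and so on. Constants $C$ do not depend on $N$.

**Lemma A.1** *Assume (B1), and let (B3) hold with an interval $I_0\subset I$ in place of $I$. Suppose that a randomized $I^N$-valued estimator $\tilde\theta$ satisfies $W'\{m^0-Eg(\tilde\theta)\}=W'u$, where $\max_i|u_i|\le\pi\rho_0$ and $0<\pi\le1$. Then*

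$$
\Delta_N\le MSE(\tilde\theta)+C\pi N,
$$

*where $C$ depends only on $C_0$ and $I_0$.*

**Proof.** With probability $\pi$, replace $\tilde\theta$ by draws from $I_0$, independent of $(\theta,y)$, under which $g$ has means $m_i^0+(1-\pi)u_i/\pi$. Such draws exist by (B3), and their MSE is at most $CN$. The resulting estimator satisfies (3.2). ■

**Lower bound.** Suppose that $\hat\theta$ satisfies (C) outside an event $\mathcal F$. Put

$$
u_i=E[\{s_i-g(\hat\theta_i)\}\mathbf 1_{\mathcal F}].
$$

Then $W'\{m^0-Eg(\hat\theta)\}=W'u$ and $|u_i|\le C\sqrt{P(\mathcal F)}$. For small $P(\mathcal F)$, Lemma A.1 gives

$$
MSE(\hat\theta)\ge\Delta_N-CN\sqrt{P(\mathcal F)}. \tag{A.6}
$$

**Upper bound.** Choose $\tilde\theta$ satisfying (3.2) with $MSE(\tilde\theta)\le\Delta_N+1$. Let $\nu_i$ be the conditional law of $\tilde\theta_i$ given $y_i$, and put $e_i=s_i-\int g\,d\nu_i$. By (B1), $\ell_i$ depends only on $y_i$, so

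$$
E\sum_i\int\ell_i\,d\nu_i=MSE(\tilde\theta).
$$

The $e_i$ are independent and uniformly subexponential, and $H\,Ee=0$ by (3.2).

Put $\kappa=C\sqrt{\eta\log N}$ with $C$ large. By Bernstein's inequality and a union bound, all rows of $H(s-m^0)$ and of $He$ have length at most $\kappa$, outside an event $\mathcal F$ of probability $O(N^{-2})$. Work outside $\mathcal F$, with $N$ so large that $\kappa\le\rho_0/2$.

The matrix $m=m^0+H(s-m^0)$ satisfies $W'm=W's$. Hence (A) holds with $\rho=\rho_0/\{2\operatorname{diam}g(I)\}$. By Proposition 2.2, Theorems 2.2 and 3.1 apply for large $N$, with $\lambda=O((\eta\log N)^{1/3})$. In particular, $\hat\theta^{CB}$ satisfies (C).

Put $\pi=2\kappa/\rho_0$ and $\tilde m=m+(1-\pi)He/\pi$. Then $|\tilde m_i-m_i^0|\le\rho_0$, so $\tilde m_i=\int g\,d\tilde\nu_i$ for some probability measure $\tilde\nu_i$ on $I$. The measures $(1-\pi)\nu_i+\pi\tilde\nu_i$ are feasible for $\Delta(y)$, because

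$$
W'\{(1-\pi)(s-e)+\pi\tilde m\}=W's.
$$

With $B^2=N^{-1}\sum_iB_i^2$, Theorem 3.1 therefore gives

$$
\sum_i\ell_i(\hat\theta_i^{CB})\le\sum_i\int\ell_i\,d\nu_i+(\pi+2\lambda)BN .
$$

On $\mathcal F$, the same inequality holds with $\pi+2\lambda$ replaced by $1$. Since $B_i\le C(1+|E[\theta_i\mid y]|)$, we have $EB^2\le C$. Taking expectations and using $\eta\ge1/N$, we obtain

$$
MSE(\hat\theta^{CB})\le\Delta_N+O\big(N(\eta\log N)^{1/3}\big).
$$

Together with (A.6), this proves the theorem. ■
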